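# Discrete Diffusion Models: The Step Complexity of Sampling Every Sequence Accurately

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samplers for uniform discrete diffusion on $[S]^d$ are usually analyzed in KL divergence. Liang, Liang, Lai and Shroff gave a bound of $\tilde O(d^2S/\varepsilon)$ steps for $\tau$-leaping, the Euler method and Tweedie $\tau$-leaping, and later KL bounds of $\tilde O(d/\varepsilon)$ suggest that the factor $dS$ was an artifact. We ask how many steps these samplers need before every sequence, however rare, has its correct probability up to a factor $1\pm\varepsilon$. The answer is $\tilde\Theta(d^2S/\varepsilon)$. The lower bound concerns the output distribution itself, holds with exact scores, and covers a broad class of time grids once $S$ is at least polylogarithmic. More generally, when the relative error is measured in $L^\alpha$, the sharp dependence on the vocabulary is $S^{1-1/\alpha}$, which is $\sqrt S$ for the $\chi^2$ divergence. This cost comes from sequences that are over-generated by simultaneous updates. Rejecting such updates gives pointwise accuracy in $\tilde O(d^2/\varepsilon)$ steps.

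## 1 Introduction

Discrete diffusion models generate a sequence of $d$ tokens from a vocabulary of size $S$ by reversing a noising Markov chain [2, 3]. The common samplers use a fixed time grid and update all tokens independently at each step. Language vocabularies have tens of thousands of tokens, so it matters how the number of steps depends on $S$.

Under uniform noise, this dependence has steadily shrunk. Liang et al. [1] lowered the quadratic dependence implicit in [9] to $\tilde O(d^2S/\varepsilon)$ steps for KL error $\varepsilon$. Their analysis covers $\tau$-leaping, the Euler method, Tweedie $\tau$-leaping, and a truncated $\tau$-leaping sampler that they introduced. Dmitriev, Huang and Wei [4, 5] then obtained KL bounds that are at most linear in $d$ and logarithmic in $S$.

These guarantees are averages over the target. They allow a sampler to produce a very unlikely sequence far too often. This matters when samples are used to estimate the frequency of a rare event, or are filtered by a condition that few sequences meet. Such uses call for a small *relative* error.

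*Question 1: After how many steps do the samplers of [1] give every sequence its correct probability, up to a factor $1\pm\varepsilon$?*

*Question 2: Between average and pointwise accuracy, where does a polynomial cost in $S$ appear, and what causes it?*

### 1.1 Our Contributions

**Tight pointwise complexity.** For all four samplers, $\tilde O(d^2S/\varepsilon)$ steps suffice for pointwise relative error $\varepsilon$ (Theorem 1), and $\Omega(d^2S/\varepsilon)$ steps are necessary (Theorem 2). The rate of [1] is therefore exact in $d$, $S$ and $\varepsilon$, up to logarithms, for a much stronger notion of accuracy than KL.

**The vocabulary exponent at every order.** For relative error in $L^\alpha$, $1\le\alpha\le\infty$, the number of steps scales as $S^{1-1/\alpha}/\varepsilon$ for fixed $d$, up to logarithms. Every order $\alpha>1$ thus has a polynomial cost in $S$.

**The cause and a remedy.** After $\tilde O(d^2/\varepsilon)$ steps, every sequence has at least $1-\varepsilon$ times its correct probability. The same number of steps gives two-sided accuracy if moves that change several tokens are rejected.

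| Accuracy | Sampler | Sufficient steps | Necessary steps | Reference |
|---|---|---|---|---|
| KL $\le\varepsilon$ | the four samplers | $d^2S/\varepsilon$ | | [1] |
| KL $\le\varepsilon$ | $\tau$-leaping; leave-one-out | $d/\varepsilon$ | | [4]; [5] |
| $L^\alpha$ relative error $\le\varepsilon$ | the four samplers | $d^2S^{1-1/\alpha}/\varepsilon$ | $S^{1-1/\alpha}/\varepsilon$ | here |
| pointwise relative error $\le\varepsilon$ | the four samplers | $d^2S/\varepsilon$ | $d^2S/\varepsilon$ | here |
| pointwise relative error $\le\varepsilon$ | their serial versions | $d^2/\varepsilon$ | | here |

*Table 1: Worst-case step counts with exact scores, omitting logarithms. Our upper bounds use early stopping at $\delta\ge\varepsilon/d$. Our lower bounds are for grids that satisfy Assumption 2.*

### 1.2 Related Works

**Upper bounds.** The leave-one-out sampler of [5] needs $\tilde O(\mathrm{DTC}/\varepsilon)$ steps in KL, where the dual total correlation DTC is at most $d\log S$. With exact scores it coincides with Tweedie $\tau$-leaping, so our lower bounds apply to it. Kan et al. [6] study convergence bounds that are independent of $S$. Uniformization [10] has no discretization error but takes a random number of steps. Rényi guarantees for Gaussian diffusion appear in [12]. We know of no earlier pointwise guarantee for the samplers considered here.

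**Lower bounds.** The work [4] proves a lower bound linear in $d$ for $\tau$-leaping. Wan et al. [7] bound from below the KL divergence between path measures over one step. Liang, Tan, Shroff and Liang [8] prove a total variation lower bound for masked diffusion, using dependent coordinates that are unmasked together. None of these results shows that the output law requires polynomially many steps in $S$.

**Errors of parallel updates.** It is well known that independent updates can splice two valid phrases into an invalid one; see, for example, [13]. Our two-token example is of this kind. To obtain the factor $d^2$, we need such conflicts for a constant fraction of all token pairs during a constant amount of time. We get them from a random dictionary, an idea suggested by the frozen phase of Derrida's random energy model [14].

## 2 Preliminaries of Discrete Diffusion Samplers

### 2.1 The Forward Process

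Let $d,S\ge2$, and let $x^{i\to a}$ be the sequence $x\in[S]^d$ with its $i$-th token replaced by $a$. Define
$$M_if(x)=\frac1S\sum_{a\in[S]}f(x^{i\to a}),\qquad K_t=\prod_{i=1}^d\big(e^{-t}I+(1-e^{-t})M_i\big).$$
The symmetric kernel $K_t$ is the uniform noising process of [1], with generator $\sum_i(M_i-I)$. For a target $q_0$, put $q_t=K_tq_0$.

### 2.2 The Reverse Process

The score is $s_t(y,x)=q_t(y)/q_t(x)$. We index the grid by noise level:
$$T=t_0>t_1>\dots>t_N=\delta,\qquad h_k=t_k-t_{k+1},\qquad 0<\delta\le1\le T.$$
As in [1], the goal is to sample $q_\delta$, which satisfies $\mathrm{TV}(q_0,q_\delta)\le d\delta$. The exact reverse step is
$$Q_k(x,y)=\frac{q_{t_{k+1}}(y)\,K_{h_k}(y,x)}{q_{t_k}(x)}.\tag{1}$$

### 2.3 The Sampling Process

Each sampler starts from the uniform law $p_0$, and $p_k$ is its law after $k$ steps. Given the current state $x$, step $k$ updates the coordinates independently using an estimate $\hat s$ of the score. For coordinate $i$, write $h=h_k$ and
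$$\hat s_a=\hat s_{t_k}(x^{i\to a},x),\qquad \hat s_{x^i}=1,\qquad \bar s=\frac1S\sum_a\hat s_a,\qquad \hat\Lambda=\frac1S\sum_{a\ne x^i}\hat s_a.$$
The token moves to $a\neq x^i$ with the probability below, and otherwise stays.

| Sampler | Probability of moving to $a$ |
|---|---|
| Euler method | $h\hat s_a/S$ |
| $\tau$-leaping | $he^{-h\hat\Lambda}\,\hat s_a/S$ |
| truncated $\tau$-leaping | $\hat\Lambda^{-1}(1-e^{-h\hat\Lambda})\,\hat s_a/S$ |
| Tweedie $\tau$-leaping | $(1-e^{-h})\big(e^h\hat s_a-(e^h-1)\bar s\big)/S$ |

Here $\tau$-leaping is the categorical version [2], in which a token moves only if exactly one of its Poisson jumps occurs.

The *serial version* of a sampler makes the same draw but stays at $x$ if two or more tokens would change. Updating at most one coordinate per step is also a feature of the sampler in [11].

### 2.4 Key Notations

For $\alpha\in[1,\infty]$, let
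$$\mathrm{Err}_\alpha=\Big\|\frac{p_N}{q_\delta}-1\Big\|_{L^\alpha(q_\delta)},\qquad \beta=1-\frac1\alpha,\qquad L=T+\log\frac1\delta.$$
Thus $\mathrm{Err}_1=2\,\mathrm{TV}(p_N,q_\delta)$ and $\mathrm{Err}_2^2=\chi^2(p_N\|q_\delta)$. The bound $\mathrm{Err}_\infty\le\varepsilon$ says that every event has its correct probability up to a factor $1\pm\varepsilon$.

The Hamming distance is $\mathrm{Ham}(x,y)$. The letters $c,C$ denote positive universal constants that may change between occurrences. Constants in $O(\cdot)$ are also universal.

## 3 Main Results

### 3.1 Relative Error Guarantees

A conclusion about every sequence needs control of the score at every sequence. We therefore use a stronger assumption than the averaged score-entropy bound of [1].

**Assumption 1 (Relative Score Error).** For some $\eta\in[0,1]$, we have $|\log(\hat s_{t_k}(y,x)/s_{t_k}(y,x))|\le\eta$ whenever $k<N$ and $\mathrm{Ham}(x,y)=1$.

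**Theorem 1.** *Let $q_0$ be arbitrary. Suppose that Assumption 1 holds and that $h_k\le\kappa\min\{1,t_k\}$ for all $k$. Put $\xi=dSe^{-T}+\eta dL$. The following hold for each of the four samplers.*

*(i) If $\kappa d(S/\delta)^\beta\le c$, then*
$$\log(1+\mathrm{Err}_\alpha)\le C\big(\xi+\kappa d^2S^{1-1/\alpha}L\big).$$

*(ii) If $\kappa d\le c$, then $p_N(y)\ge q_\delta(y)\exp(-C(\xi+\kappa d^2L))$ for every $y$.*

*(iii) If $\kappa d\le c$, then the serial version satisfies $\log(1+\mathrm{Err}_\infty)\le C(\xi+\kappa d^2L)$.*

The proof is in Appendix A. We call the grid $h_k=\kappa\min\{1,t_k\}$ of [1], with its last step shortened, the *standard grid*. It has $O(L/\kappa)$ steps.

**Corollary 1.** *Let $\varepsilon\le1/2$, $\delta\ge\varepsilon/d$, $T=\log(CdS/\varepsilon)$ and $\eta\le c\varepsilon/(dL)$. On the standard grid, $O(d^2S^{1-1/\alpha}L^2/\varepsilon)$ steps give $\mathrm{Err}_\alpha\le\varepsilon$. Moreover, $O(d^2L^2/\varepsilon)$ steps give $p_N\ge(1-\varepsilon)q_\delta$, and give $\mathrm{Err}_\infty\le\varepsilon$ for the serial versions.*

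For the first claim, take $\kappa=c\varepsilon/(d^2S^\beta L)$. The condition in Theorem 1(i) holds because $\delta^{-\beta}\le d/\varepsilon$. For the other claims, take $\kappa=c\varepsilon/(d^2L)$.

### 3.2 Lower Bounds on the Output Distribution

The lower bounds are not tied to the standard grid.

**Assumption 2 (Regular Grid).** For a sufficiently small universal constant $c_0$,
$$\max_kh_k\le c_0,\qquad N\sum_kh_k^2\le c_0S,\qquad T\ge\log(4dS).$$

The quantity $N\sum_kh_k^2$ is at most $T^2$ on an equally spaced grid and is $O(TL)$ on the standard grid. For both, the second condition holds whenever $S\ge CL^2$.

**Theorem 2.** *Suppose that Assumption 2 holds and that the scores are exact. The following hold for each of the four samplers.*

*(i) There is a target, depending on the grid, for which*
$$\max_y\frac{p_N(y)}{q_\delta(y)}\ \ge\ 1+c\min\Big\{1,\frac{d^2S}{N}\Big\}-dSe^{-T}.$$

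*(ii) There is a target, depending only on $d$ and $S$, such that for every $\alpha\in[1,\infty]$,*
$$\mathrm{Err}_\alpha\ \ge\ \frac{c\,S^{1-1/\alpha}}{N}-dSe^{-T}.$$

The proof is sketched in Section 4 and given in Appendix B. Combining it with Corollary 1 answers both questions.

**Corollary 2.** *Take $T,\delta$ as in Corollary 1, with $\varepsilon\le c$, $S\ge CL^2$ and exact scores. For any of the four samplers, let $N_\alpha$ be the fewest steps in a regular grid on which $\mathrm{Err}_\alpha\le\varepsilon$ for every target. Then*
$$c\,\frac{d^2S}{\varepsilon}\le N_\infty\le C\,\frac{d^2S}{\varepsilon}L^2,\qquad c\,\frac{S^{1-1/\alpha}}{\varepsilon}\le N_\alpha\le C\,\frac{d^2S^{1-1/\alpha}}{\varepsilon}L^2.$$

The hard targets have the form $K_1\nu$. They have full support, so the lower bound is not caused by a singularity at time zero. Also, Tweedie $\tau$-leaping with exact scores draws each coordinate from its exact marginal under $Q_k$ [3]. For that sampler, the only discretization error is the independence of the updates.

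## 4 Proof Sketch of Theorem 2

**Comparison with the approach of [1].** The analysis in [1] adds up KL divergences along the path. Such a sum only bounds the output error from above, since later steps may repair earlier mistakes. We follow the ratio $u_k=p_k/q_{t_k}$ itself. An exact reverse step maps $u_k$ to $K_{h_k}u_k$. The final error at $y$ is therefore governed by the errors created along a forward noising path started at $y$.

**Step 1: Isolating double moves.** Moves of at most one token reproduce the exact step up to $O(h_k^2d^2)$, with no factor of $S$. All other moves contribute nonnegative mass, so we may keep only those that change two tokens.

**Step 2: Measuring the gain from a conflict.** Suppose that two dictionary words explain the current state equally well. One supports a new token at position $i$, the other supports a new token at position $j$, and no comparable word supports both. The sampler makes both moves with probability of order $h_k^2$. The exact process does so with probability of order $h_k^2/S$. Each such pair adds order $h_k^2S$ to the ratio at the resulting state.

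**Step 3: Making conflicts common.** In a random dictionary of exponential size, the best match to a given state is a two-way tie with constant probability. The tied words conflict on a given pair of positions with constant probability. The total gain is thus of order $d^2S\sum h_k^2$ over a time window of constant length, which is at least of order $d^2S/N$.

## 5 Conclusion

Pointwise accuracy costs the standard parallel samplers $\tilde\Theta(d^2S/\varepsilon)$ steps, and relative error in $L^\alpha$ has vocabulary exponent $1-1/\alpha$. We have not determined the dependence on $d$ for finite $\alpha$. The lower bounds also leave open very small vocabularies and grids that violate Assumption 2.

# Appendix

## A Proof of Theorem 1

### A.1 Step 1: Following the density ratio

Fix a step $k$, and write $t=t_k$, $h=h_k$, $q=q_t$, $q'=q_{t-h}$ and $Q=Q_k$. Let $P$ be the sampler's transition kernel. To a signed kernel $G$ we attach the operator
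$$\mathsf Gu(y)=\sum_x\frac{u(x)q(x)G(x,y)}{q'(y)}$$
and the two quantities
$$\mathrm{row}(G)=\max_x\sum_y|G(x,y)|,\qquad \mathrm{col}(G)=\max_y\sum_x\frac{q(x)|G(x,y)|}{q'(y)}.$$
The ratios $u_k=p_k/q_{t_k}$ satisfy $u_{k+1}=\mathsf Pu_k$. By (1), $\mathsf Q=K_h$.

For finite $\alpha$, Hölder's inequality gives
$$|\mathsf Gu(y)|^\alpha\le\mathrm{col}(G)^{\alpha-1}\sum_x\frac{|u(x)|^\alpha q(x)|G(x,y)|}{q'(y)}.$$
Summing against $q'$ yields the Schur test
$$\|\mathsf Gu\|_{L^\alpha(q')}\le\mathrm{row}(G)^{1/\alpha}\,\mathrm{col}(G)^{\beta}\,\|u\|_{L^\alpha(q)},\tag{2}$$
which is immediate for $\alpha=\infty$. In particular, $\mathsf Q$ is a contraction that fixes constants.

### A.2 Step 2: Bounding the error of one step

For $\rho\ge1$, call a positive function $f$ *$\rho$-regular* if $M_if\le\rho f$ for every $i$. The following lemma collects standard score bounds; compare [1, 5].

**Lemma 1.** *(a) For $s>0$, the law $q_s$ is $(1-e^{-s})^{-1}$-regular.*

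*(b) If $f$ is $\rho$-regular, then $f(x^{i\to a})\le\rho Sf(x)$, and $(\prod_{i\in J}M_i)f\le\rho^{|J|}f$ for every $J\subseteq[d]$.*

*(c) Suppose that $q_s$ is $\rho$-regular for all $s\in[t-h,t]$, and that $b:=h\rho d\le1$. Then, pointwise,*
$$e^{-b}\le q'/q\le e^b,\qquad q'=q-h\sum_i(M_i-I)q+O(b^2)\,q.$$

In the next two lemmas we assume the setting of Lemma 1(c), Assumption 1, and $b\le c$. Put $r(x,y)=q(y)/(Sq(x))$ if $\mathrm{Ham}(x,y)=1$, and $r(x,y)=0$ otherwise.

**Lemma 2.** *Each sampler is well defined and moves token $i$ to $a\ne x^i$ with probability $\theta h\,r(x,x^{i\to a})$, where $\theta=\theta(x,i,a)$ satisfies $|\log\theta|\le\eta+Ch\rho$. In particular $\theta\le3$, and $\theta\in[1/2,2]$ if $\eta=0$.*

Let $P^{(m)}(x,y)=P(x,y)\mathbb 1\{\mathrm{Ham}(x,y)=m\}$, and let $A=P^{(0)}+P^{(1)}$.

**Lemma 3.** *(a) Both $\mathrm{row}(A-Q)$ and $\mathrm{col}(A-Q)$ are at most $C(b^2+b\eta)$.*

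*(b) For $m\ge2$,*
$$\mathrm{row}(P^{(m)})\le\frac{(3b)^m}{m!},\qquad \mathrm{col}(P^{(m)})\le\frac{(3b)^m}{m!}\cdot2S(\rho S)^{m-2}.$$

The three lemmas are proved in Appendix C.

Suppose that $b(\rho S)^\beta\le1$. Apply (2) separately to $A-Q$ and to each $P^{(m)}$. This bounds the norm of $\mathsf P-\mathsf Q$ from $L^\alpha(q)$ to $L^\alpha(q')$ by
$$C(b^2+b\eta)+2S^\beta\sum_{m\ge2}\frac{(3b)^m(\rho S)^{\beta(m-2)}}{m!}\le C\big(b^2S^\beta+b\eta\big).\tag{3}$$

### A.3 Step 3: Summing over the grid

At step $k$, take $\rho_k=(1-e^{-t_{k+1}})^{-1}\le2/\min\{1,t_{k+1}\}$ and $b_k=h_k\rho_kd$. Since $t_{k+1}\ge t_k/2$,
$$b_k\le4\kappa d,\qquad \sum_kb_k\le4d\int_\delta^T\frac{\mathrm dt}{\min\{1,t\}}\le4dL,\qquad \sum_kb_k^2\le16\kappa d^2L.\tag{4}$$
Also $\rho_k\le2/\delta$, so the hypothesis of (i) makes (3) valid at every step.

For the initialization, $(1-e^{-T})^d\le S^dq_T\le(1+Se^{-T})^d$. Hence
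$$|\log u_0|\le dSe^{-T}.\tag{5}$$

*Part (i).* Let $E_k=\|u_k-1\|_{L^\alpha(q_{t_k})}$. The identity $u_{k+1}-1=\mathsf Q(u_k-1)+(\mathsf P-\mathsf Q)u_k$ and (3) give
$$1+E_{k+1}\le(1+E_k)\big(1+C(b_k^2S^\beta+b_k\eta)\big).$$
Take logarithms, sum over $k$, and use (4) and (5).

*Part (ii).* Since $P\ge A\ge0$, Lemma 3(a) gives
$$\min u_{k+1}\ge(\min u_k)(\min\mathsf A1)\ge(\min u_k)\big(1-C(b_k^2+b_k\eta)\big).$$
Each factor is at least $1/2$. The claim follows from $1-x\ge e^{-2x}$ on $[0,1/2]$, together with (4) and (5).

*Part (iii).* The serial kernel is $A+D$, where $D$ is diagonal with entries at most $\sum_{m\ge2}(3b)^m/m!=O(b^2)$. Thus $\mathrm{col}(A+D-Q)\le C(b^2+b\eta)$. Repeat the proof of (i) with $\alpha=\infty$ and this bound in place of (3). ∎

## B Proof of Theorem 2

Put
$$V=\sum_kh_k^2,\qquad W=\{k<N:t_k\le2\},\qquad V_W=\sum_{k\in W}h_k^2.$$
Assumption 2 gives $T>2$, so the steps in $W$ have total length at least $2-c_0-\delta\ge1/2$. By the Cauchy–Schwarz inequality,
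$$V_W\ge\frac1{4N},\qquad 1\le(T-\delta)^2\le NV\le c_0S.\tag{6}$$
In particular, $S\ge1/c_0$ is as large as we need, and $T\le S$.

It suffices to construct a target on $n\le d$ coordinates and append independent uniform coordinates. The first $n$ coordinates of the sampler then evolve on their own. By Jensen's inequality, taking their marginal cannot increase $\mathrm{Err}_\alpha$ or the maximal density ratio. We work on $[S]^n$ from now on.

A *dictionary* is a nonzero weight function $\nu\ge0$ on $\{1,2\}^n$. Its target is $q_0\propto K_1\nu$. Then $q_t$ is proportional to
$$F_t(x)=\sum_{w\in\{1,2\}^n}\nu(w)\,\lambda_t^{\#\{i:\,x^i=w^i\}},\qquad \lambda_t=1+\frac S{e^{t+1}-1}.$$
The function $F_t$ does not distinguish among the tokens $3,\dots,S$, and $\lambda_t\ge S/20$ for $t\le2$. By Lemma 1(a), every $q_t$ is $2$-regular. We may therefore use Appendix A with $\eta=0$, $\rho=2$ and $b_k=2nh_k$, provided that $b_k$ is small.

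The over-generated sequence will be $\mathbf 1=(1,\dots,1)$.

### B.1 Step 1: Isolating double moves

Let $\omega=n^2V$, and assume for now that $\omega\le\omega_0$, a small universal constant. Then $b_k\le2\sqrt{\omega_0}$ is small.

By Lemma 3(a), $\|\mathsf A_k-K_{h_k}\|_{\infty\to\infty}\le Cb_k^2$. Hence, for $j\le l$,
$$\big\|\mathsf A_{l-1}\cdots\mathsf A_j-K_{t_j-t_l}\big\|_{\infty\to\infty}\le\prod_k(1+Cb_k^2)-1\le C\omega.\tag{7}$$
By (5), $u_0\ge1-nSe^{-T}\ge3/4$. It follows that $u_k\ge\mathsf A_{k-1}\cdots\mathsf A_0u_0\ge1/2$ for every $k$. Therefore
$$u_{k+1}\ge\mathsf A_ku_k+\tfrac12\mathsf P_k^{(2)}1.$$
All these operators preserve nonnegativity, so iteration gives
$$u_N\ge1-nSe^{-T}-C\omega+\frac12\sum_{k\in W}\mathsf A_{N-1}\cdots\mathsf A_{k+1}\,\mathsf P_k^{(2)}1.\tag{8}$$

### B.2 Step 2: Measuring the gain from a conflict

Call a pair $i<j$ a *conflict* at $(t,z)$ if $z^i=z^j=1$ and
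$$\frac{F_t(z^{i\to3})\,F_t(z^{j\to3})}{F_t(z)\,F_t(z^{i\to3,\,j\to3})}\ge10^{-5}S.\tag{9}$$
Let $\varphi_t(z)\in[0,1]$ be the fraction of the $\binom n2$ pairs that are conflicts.

Fix a conflict at $(t_k,z)$, and let $x=z^{i\to a,\,j\to a'}$ with $a,a'\ge3$. The sampler goes from $x$ to $z$ if tokens $i$ and $j$ both move to $1$ and the others stay. By Lemma 2, the others stay with probability at least $1-2b_k\ge1/2$. Lemmas 1(c) and 2 then give
$$\frac{q(x)P_k(x,z)}{q'(z)}\ge c\,\frac{h_k^2}{S^2}\cdot\frac{q(z^{i\to a})\,q(z^{j\to a'})}{q(x)\,q(z)}\ge\frac{c\,h_k^2}{S}.$$
There are $(S-2)^2$ choices of $(a,a')$, and different pairs $i<j$ give different states $x$. Thus
$$\mathsf P_k^{(2)}1\ge c\,h_k^2n^2S\,\varphi_{t_k}.$$
Substitute this into (8) and apply (7) to $\varphi_{t_k}$. We obtain
$$u_N(\mathbf 1)\ge1-nSe^{-T}-C\omega+c\,n^2S\,V_W\big(\Phi(\nu)-C\omega\big),\tag{10}$$
where
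$$\Phi(\nu)=\frac1{V_W}\sum_{k\in W}h_k^2\,\big(K_{t_{k+1}-\delta}\,\varphi_{t_k}\big)(\mathbf 1).$$

### B.3 Step 3: Making conflicts common

Let $\nu_2$ be the dictionary with unit weights on the two words $(1,2)$ and $(2,1)$.

**Lemma 4.** *There are universal constants $c_1>0$ and $n_0\ge2$ such that $\Phi(\nu_2)\ge c_1$, and such that for every $n\ge n_0$ some dictionary on $\{1,2\}^n$ has $\Phi(\nu)\ge c_1$.*

Inequality (10) requires $\omega$ to be small. The next lemma handles coarser grids.

**Lemma 5.** *Under Assumption 2, the target of $\nu_2$ satisfies $q_\delta(\mathbf 1)\ge1/(12S)$ and $u_N(\mathbf 1)\ge c_2S/N$, for a universal $c_2\in(0,1]$.*

Both are proved in Appendix C, with constants that do not depend on $c_0$.

### B.4 Step 4: Choosing the dimension

Fix $\omega_0$ so small that $C\omega_0\le c_1/2$ in (10). Put $B=8/c_2$, and require $c_0\le\omega_0/B$.

Call $n$ *admissible* if $n^2S/N\le B$ and either $n=2$ or $n\ge n_0$. For admissible $n$, (6) gives $\omega\le c_0n^2S/N\le\omega_0$. For the dictionary of Lemma 4, (6) and (10) now give
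$$u_N(\mathbf 1)-1\ge\Big(\frac{c\,c_1}8-Cc_0\Big)\frac{n^2S}N-nSe^{-T}\ge c_3\frac{n^2S}N-nSe^{-T},\tag{11}$$
with a universal $c_3>0$, once $c_0$ is small enough.

*Part (i).* If $4S/N>B$, then Lemma 5 gives $u_N(\mathbf 1)\ge2$. Otherwise $n=2$ is admissible. The largest admissible $n\le d$ then satisfies
$$n\ge\frac1{n_0}\min\big\{d,\sqrt{BN/S}\big\},$$
and (11) proves the claim.

*Part (ii).* Use $\nu_2$. If $4S/N>B$, then Lemma 5 gives $u_N(\mathbf 1)-1\ge c_2S/(2N)$. Otherwise (11) applies with $n=2$. In both cases $u_N(\mathbf 1)-1\ge cS/N-2Se^{-T}$. Therefore
$$\mathrm{Err}_\alpha\ge q_\delta(\mathbf 1)^{1/\alpha}\big(u_N(\mathbf 1)-1\big)\ge\frac{c\,S^{1-1/\alpha}}{N}-dSe^{-T}.\qquad∎$$

## C Proofs of Auxiliary Lemmas

### C.1 Proof of Lemma 1

(a) Let $g\ge0$ be the law obtained by noising every coordinate except $i$ for time $s$. Then $q_s=e^{-s}g+(1-e^{-s})M_ig$ and $M_iq_s=M_ig$. Hence $q_s\ge(1-e^{-s})M_iq_s$.

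(b) The first bound follows from $f(x^{i\to a})\le SM_if(x)$. The second follows by iteration, because each $M_i$ preserves pointwise inequalities.

(c) We have $\partial_sq_s=\sum_i(M_i-I)q_s$. Regularity gives $|\partial_sq_s|\le\rho d\,q_s$ and $|\partial_s^2q_s|\le(\rho+1)^2d^2q_s$. The first bound gives $e^{-b}\le q_s/q\le e^b$ on $[t-h,t]$. Taylor's theorem and the second bound give the expansion. ∎

### C.2 Proof of Lemma 2

By Assumption 1, $\hat s_a/S$ is within a factor $e^{\pm\eta}$ of $r(x,x^{i\to a})$, and $\hat\Lambda\le e\rho$. This proves the estimate for the first three samplers.

For Tweedie $\tau$-leaping, note that $M_iq(x)=M_iq(x^{i\to a})\le\rho\,q(x^{i\to a})$. Hence
$$\bar s\le e^\eta\frac{M_iq(x)}{q(x)}\le e^{2\eta}\rho\,\hat s_a,$$
and the move probability is $(h\hat s_a/S)(1+O(h\rho))$.

In all four cases the move probabilities are positive and sum to at most $3h\rho<1$. ∎

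### C.3 Proof of Lemma 3

Let $\Lambda(x)=\sum_yr(x,y)\le\rho d$.

(a) We compare $A$ with $Q$ according to the number of changed tokens.

*No change.* By Lemma 2, the move probabilities of all coordinates sum to $h\Lambda(x)(1+O(\eta+b))$, and this sum is at most $3b$. Hence
$$P(x,x)=1-h\Lambda(x)+O(b^2+b\eta).$$
We also have $K_h(x,x)=1-hd(1-1/S)+O(b^2)$, while Lemma 1(c) gives
$$\frac{q'(x)}{q(x)}=1-h\Lambda(x)+hd(1-1/S)+O(b^2).$$
Multiplying these, $Q(x,x)=1-h\Lambda(x)+O(b^2)$. Since $q/q'\le2$, the diagonal contributes $O(b^2+b\eta)$ to both $\mathrm{row}(A-Q)$ and $\mathrm{col}(A-Q)$.

*One change.* If $\mathrm{Ham}(x,y)=1$, then
$$P(x,y)=hr(x,y)\big(1+O(\eta+b)\big),\qquad Q(x,y)=hr(x,y)\big(1+O(b)\big).$$
The second estimate uses $K_h(y,x)=(h/S)(1+O(b))$ and Lemma 1(c). Moreover, $\mathrm{row}(hr)\le b$ and $\mathrm{col}(hr)\le hd\max(q/q')\le2b$. These entries again contribute $O(b^2+b\eta)$.

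*Two or more changes.* Here $A$ vanishes. Each row of $Q$ sums to one, so the preceding estimates show that its remaining mass is $O(b^2)$. The column contribution is
$$\sum_{x:\,\mathrm{Ham}(x,y)\ge2}K_h(y,x)\le\binom d2h^2\le b^2.$$

(b) If $x$ and $y$ differ exactly on a set $J$ of size $m$, then
$$P(x,y)\le\prod_{i\in J}3h\,r(x,x^{i\to y^i}).$$
Summing over $y$ gives $\mathrm{row}(P^{(m)})\le\binom dm(3h\rho)^m\le(3b)^m/m!$.

For the column bound, pick $j\in J$. Bound the other $m-1$ rates by $\rho$, using Lemma 1(b). This gives
$$q(x)P(x,y)\le(3h)^m\rho^{m-1}\,\frac{q(x^{j\to y^j})}S.$$
Now fix $y$ and $J$, and sum the right side over all $x$ that agree with $y$ outside $J$. The sum over $x^j$ cancels the factor $1/S$. By Lemma 1(b), the sum of $q(x^{j\to y^j})$ over the other $m-1$ coordinates is at most $(\rho S)^{m-1}q(y)$. Hence
$$\mathrm{col}(P^{(m)})\le2\binom dm(3h)^m\rho^{2m-2}S^{m-1}\le\frac{(3b)^m}{m!}\cdot2S(\rho S)^{m-2}.\qquad∎$$

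### C.4 Proof of Lemma 4

Throughout, $t\le2$ and $\lambda=\lambda_t\ge S/20$. Since $S$ is large, we may assume $\lambda\ge400$.

For $\nu_2$ and $z=\mathbf 1$, the left side of (9) equals $(\lambda+1)^2/(4\lambda)\ge S/80$, so $\varphi_t(\mathbf 1)=1$. Also $K_s(\mathbf 1,\mathbf 1)\ge e^{-4}$ for $s\le2$. Thus $\Phi(\nu_2)\ge e^{-4}$.

For large $n$, let the weights $\nu(w)$ be independent Poisson variables with mean $2^{-n}e^{n/40}$. If all of them vanish, declare that there are no conflicts. We will show that $\mathbb E\,\Phi(\nu)\ge c$, so that some nonzero realization has $\Phi(\nu)\ge c$.

Fix $t$ and a pair $i<j$. Call $z$ *good* if $z^i=z^j=1$ and the number $\ell$ of its other coordinates lying in $\{1,2\}$ is at least $n/10$. Under $K_s(\mathbf 1,\cdot)$ with $s\le2$, the coordinates are independent, and each equals $1$ with probability at least $e^{-2}>1/10$. For large $n$, the state is therefore good with probability at least $e^{-4}/2$. This law does not depend on $\nu$. It remains to show that, for each fixed good $z$, the pair is a conflict with probability at least $c$.

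*Counting words by agreement.* Let $Y_g^{aa'}$ be the total weight of the words that have $(w^i,w^j)=(a,a')$ and agree with $z$ in exactly $g$ of the other coordinates. These variables are independent and Poisson, with means $\mu_g/4$, where
$$\mu_g=e^{n/40}\binom\ell g2^{-\ell}.$$
For $g\ge0.9\ell$, Hoeffding's inequality gives $\mu_g\le e^{n/40-0.32\ell}<1$. For $g=\lceil0.6\ell\rceil$, we use the standard bound
$$\binom\ell g2^{-\ell}\ge\frac1{\ell+1}\exp\Big(-\ell\,\mathrm{KL}\big(\mathrm{Ber}(g/\ell)\,\|\,\mathrm{Ber}(1/2)\big)\Big).$$
Since $\mathrm{KL}(\mathrm{Ber}(0.6)\|\mathrm{Ber}(1/2))<0.021$, it gives $\mu_g\ge e^{0.004n}/(n+1)\ge1$ for large $n$.

Let $g_*$ be the largest $g$ with $\mu_g\ge1$. Then $0.6\ell\le g_*<0.9\ell$. The ratio $\mu_{g+1}/\mu_g=(\ell-g)/(g+1)$ is at most $2/3$ for $g\ge g_*$. It is at least $1/10$ for $g\le g_*$, provided that $\ell\ge10$. Since $\mu_{g_*+1}<1$, we get
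$$1\le\mu_{g_*}\le10,\qquad \sum_{g>g_*}\mu_g\le3,\qquad \mu_{g_*-m}\le10^{m+1}.$$

*A tie between two words.* Put
$$R=\sum_{m=1}^{g_*}\lambda^{-m}\sum_{a,a'}Y^{aa'}_{g_*-m}.$$
Then $\mathbb ER\le10\sum_{m\ge1}(10/\lambda)^m\le200/\lambda$. The following three events are independent.

1. All $Y^{aa'}_g$ with $g>g_*$ vanish. This has probability at least $e^{-3}$.
2. $Y_{g_*}^{12}=Y_{g_*}^{21}=1$ and $Y_{g_*}^{11}=Y_{g_*}^{22}=0$. This has probability at least $e^{-10}/16$.
3. $R\le400/\lambda$. By Markov's inequality, this has probability at least $1/2$.

On their intersection, the function $\tilde F=\lambda^{-g_*}F_t$ satisfies
$$\tilde F(z^{i\to3})\ge\lambda,\qquad \tilde F(z^{j\to3})\ge\lambda,$$
$$\tilde F(z^{i\to3,\,j\to3})=2+R\le3,\qquad \tilde F(z)\le2\lambda+\lambda^2R\le402\lambda.$$
The left side of (9) is then at least $\lambda/1206\ge10^{-5}S$, so the pair is a conflict.

Averaging over $z$, over pairs, and over $k\in W$ with weights $h_k^2/V_W$ gives $\mathbb E\,\Phi(\nu)\ge c$. ∎

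### C.5 Proof of Lemma 5

With $s=1+\delta\in[1,2]$,
$$q_\delta(\mathbf 1)=\Big(e^{-s}+\frac{1-e^{-s}}S\Big)\frac{1-e^{-s}}S\in\Big[\frac1{12S},\frac1S\Big].$$
It therefore suffices to prove that $p_N(\mathbf 1)\ge c/N$. Lemma 2 applies, because $b_k=4h_k\le4c_0$.

Call a state *blank* if both of its tokens are at least $3$. From a blank state at time $t$, the rate $r$ of moving a given token to a given value in $\{1,2\}$ is
$$\frac{\lambda_t+1}{2S}=\frac1S+\frac1{2(e^{t+1}-1)}.$$
This is at most $1/S+e^{-t}$, and it is at least $1/40$ when $t\le2$.

For $k\in W$, let $\mathcal E_k$ be the event that the state is blank at times $t_0,\dots,t_k$, moves to $\mathbf 1$ at step $k$, and never moves again. These events are disjoint. We bound the successive conditional probabilities, using $1-x\ge e^{-2x}$ on $[0,1/2]$.

- The initial state is blank with probability at least $1/2$.
- Step $l$ leaves the blank states with probability at most $8h_l(1/S+e^{-t_l})\le1/2$. These bounds sum to at most $8(T/S+1)\le16$. The state thus remains blank through time $t_k$ with probability at least $e^{-32}$.
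- Both tokens move to $1$ at step $k$ with probability at least $(h_k/80)^2$.
- A later step $l$ changes the state with probability at most $8h_l$, and the remaining time is at most $2$. The state thus stays at $\mathbf 1$ with probability at least $e^{-32}$.

By (6), $p_N(\mathbf 1)\ge\sum_{k\in W}\mathbb P(\mathcal E_k)\ge cV_W\ge c/N$. ∎
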